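# When is Real-time Synthesis Hard? The Two Maximal Decidable Positive Fragments of MITL on Finite Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reactive synthesis problem (RS) for Metric Interval Temporal Logic (MITL) on finite timed words, with a timed plant and no restriction on the controller. Brihaye *et al.* showed that RS is undecidable, even for very weak sublogics. We determine its decidability for every *positive fragment*: every set of formulas that contains LTL and is closed under conjunction, disjunction, and LTL-definable renaming and hiding of events. Exactly two positive fragments are maximal for decidability, and membership in each is decidable. Both strictly contain the formulas equivalent to deterministic timed automata, and one contains the usual bounded-response requirements. Every positive fragment contained in neither has a fixed formula for which RS is undecidable, with the plant as the only input.

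## 1 Introduction

A real-time controller must take the right actions at the right moments, whatever its environment does. Such programs are hard to write by hand, so one would like to derive them from their requirements. In the *reactive synthesis problem* (RS), a controller and an environment play on a timed automaton, the *plant*. The question is whether the controller can enforce a specification, typically written in MITL [3]. As an example, consider a conveyor on which every detected item ($a$) must be sprayed ($b$) between one and two seconds later. The plant describes the belt and the nozzle, and the specification is $\overline\square(a\Rightarrow\lozenge_{[1,2]}b)$. Items may arrive arbitrarily close to each other, and no deterministic timed automaton can monitor this requirement.

In the *untimed case*, synthesis is decidable for all of LTL [22]. In real time, most results are negative. RS is undecidable for timed automata specifications [12], for MTL [6], and for MITL on infinite words [11]. Brihaye *et al.* [8] proved undecidability for MITL on finite words. They also examined a hierarchy of sublogics, and found every one of them undecidable. Recently, Lasota *et al.* [16] proved undecidability for infinite-duration games specified by one-clock automata.

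The exact positive results that we know of fix resources of the controller [6,8,10,12], bound the variability or the duration of the plays [15,19], or rely on deterministic or history-deterministic automata [5,11]. Other procedures give up completeness [9]. This leaves several questions, the first of which is raised in [8]:

*(i)* Which restrictions of MITL make RS decidable? *(ii)* Can they go beyond deterministic automata, and cover the conveyor above? *(iii)* Can one recognise the formulas on the decidable side?

We answer these questions in the finite-word setting of [8], for all *positive fragments*. These are the sets of formulas closed under the operations by which specifications are assembled from requirements: adding untimed conditions, taking conjunctions and disjunctions, and applying a requirement to events selected by untimed conditions. Negation of timed requirements is not among these operations. Sublogics that lack this closure, such as the unary ones in [8], are outside the classification.

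The border is described by one operation, which *thins* a dense periodic burst of past events. A formula is *universal* if thinning never makes it false, and *existential* if thinning never makes it true. We prove that **RS is decidable for a positive fragment if and only if all its formulas are universal or all are existential**. This answers point *(i)*. Every formula equivalent to a deterministic timed automaton is in both classes. The universal class also contains every invariant $\overline\square\chi$ in which $\chi$ is a Boolean combination of letters and timed 'until' formulas with untimed arguments. This answers point *(ii)*, although the complexity is not primitive recursive. Finally, membership in both classes is decidable, which answers point *(iii)*.

Several ingredients come from earlier work. Letting one player challenge the timing of the other is the idea behind the reductions in [6,8]. Sorting events by fractional parts, and well-quasi-ordering the resulting words, follows [20,21]. Invariance under distortions of time is used as in [4], and the fixed-point arguments are those of monotonic games [1]. A dichotomy between labelled well-quasi-orders and periodic obstructions, proved with factorisation forests, appears for graph classes in [13,17]. Our contributions are the thinning criterion, its equivalence with a well-quasi-order on residuals, and a reduction that works from *any* two formulas violating the two forms of the criterion.

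## 2 Reactive synthesis for fragments of MITL

A *timed word* over a finite alphabet $\Sigma$ is a finite sequence $w=(\sigma_1,t_1)\cdots(\sigma_n,t_n)$ of events with non-decreasing real timestamps. We allow negative timestamps, so that the present can be moved to time $0$.

**Timed logics.** The syntax of MITL is
$$\varphi::=\top\mid a\mid\varphi\wedge\varphi\mid\neg\varphi\mid\varphi\,\mathsf U_I\,\varphi,$$
where $a\in\Sigma$ and $I$ is an interval of positive length with endpoints in $\mathbb N\cup\{\infty\}$. The semantics is pointwise. We have $(w,i)\models\varphi_1\mathsf U_I\varphi_2$ if some $j>i$ with $t_j-t_i\in I$ satisfies $\varphi_2$, and all positions strictly between $i$ and $j$ satisfy $\varphi_1$. The operators $\lozenge_I$, $\square_I$ and $\bigcirc$ are derived as usual, and a bar denotes the non-strict version. The interval $[0,\infty)$ is omitted, and LTL consists of the formulas that use no other interval. We write $w\models\varphi$ if $(w,1)\models\varphi$. The empty word is deemed to satisfy every specification.

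**Positive fragments.** A *view* from $\Sigma'$ to $\Sigma$ is a family $\alpha=(\alpha_a)_{a\in\Sigma}$ of mutually exclusive LTL formulas over $\Sigma'$. The word $\alpha(w)$ is obtained by renaming to $a$ the events that satisfy $\alpha_a$, and erasing those that satisfy no $\alpha_a$.

For $\varphi$ over $\Sigma$, there is a formula $\varphi[\alpha]$ such that $w\models\varphi[\alpha]$ iff $\alpha(w)\models\varphi$. Indeed, let $\kappa=\bigvee_a\alpha_a$. Obtain $\varphi'$ by replacing $a$ with $\alpha_a$, and $\varphi_1\mathsf U_I\varphi_2$ with $(\kappa\Rightarrow\varphi_1')\mathsf U_I(\kappa\wedge\varphi_2')$. Then put $\varphi[\alpha]=\overline\square\neg\kappa\vee\big((\neg\kappa)\,\overline{\mathsf U}\,(\kappa\wedge\varphi')\big)$.

A *positive fragment* is a set of MITL formulas, over arbitrary finite alphabets, that contains LTL and is closed under $\wedge$, $\vee$ and $\varphi\mapsto\varphi[\alpha]$.

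**Reactive synthesis with plant.** We use the problem $\mathsf{RS}^\star_d$ of [8]. The alphabet is split into controller actions and environment actions. A *plant* is a deterministic timed automaton [2], with rational constants and accepting locations, in which some timed action is always enabled.

In each round, the controller proposes one of its enabled actions with a delay $t$. The play is extended either by this action, or by any enabled environment action with a delay $t'\le t$. If some timed action of the environment is enabled, the controller may instead abstain, and then $t'$ is unconstrained. A strategy is an arbitrary function of the play so far. It is winning if every finite outcome accepted by the plant satisfies the specification. As in [8], time divergence is not required. The problem $\mathsf{RS}(\mathcal F)$ asks, given a plant and $\varphi\in\mathcal F$, whether a winning strategy exists.

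**Residuals.** Fix a formula $\varphi$. A *history* is a timed word with timestamps $\le0$, and a *continuation* is one with timestamps $\ge0$. The *residual* of a history $u$ is the set $\mathrm{Res}(u)$ of continuations $z$ with $uz\models\varphi$.

An *$m$-warp* is an increasing bijection $h$ of $\mathbb R$ with $h(0)=0$ and $h(t+1/m)=h(t)+1/m$. It preserves comparisons of time differences with multiples of $1/m$. In particular, $\mathrm{Res}(h(u))=h(\mathrm{Res}(u))$.

**Lemma 1.** *From $\varphi$ one can compute an integer $N$ with the following properties.*

*(a) If $\mathrm{Res}(u)\setminus\mathrm{Res}(v)$ is non-empty, it contains a* short *continuation: one with at most $N$ events, all in $[0,N)$.*

*(b) Every history has the same residual as a history in $(-N,0]$ with at most $N$ events at each instant.*

The proof is in Appendix A. Note that (b) does not bound the total number of events.

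**Columns.** A *column* is a family $c=(c(j))_{j\in\mathbb Z}$ of words over $\Sigma$, almost all empty. We call $c(j)$ its entry in *row* $j$. Placed at an *offset* $s\in[0,1)$, it yields the letters of $c(j)$ at time $j+s$, for each $j$. A *past* column uses only negative rows, a *future* column uses only non-negative rows, and the *blank* column uses none. A word of columns placed at increasing offsets yields a timed word. The following is the stacking construction of [20].

**Lemma 2.** *Whether a word of columns satisfies $\varphi$ does not depend on the offsets. Over a finite set of columns, the words satisfying $\varphi$ form an effectively regular language.*

*Proof.* An event is a position in the column word together with bounded data. The comparison of a time difference with an integer is determined by the two rows and the order of the two positions. Hence the semantics of $\varphi$ is a first-order sentence on column words. ∎

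Effective regularity extends to first-order statements that also mention time $0$ and quantify over reals in a bounded interval. One always lists offset $0$, and treats a real variable as a mark on an existing column or on an inserted blank one.

**Thinning.** A *marked word* $w$ is a word of past columns, some of which are underlined. Place it at increasing offsets in $(0,1)$. Let $\mathrm{all}(w)$ be the resulting history, and $\mathrm{kept}(w)$ the history formed by the underlined columns alone, at the same offsets. The other columns are *dropped*. We call $w$ *sound* if
$$\mathrm{Res}(\mathrm{all}(w))\subseteq\mathrm{Res}(\mathrm{kept}(w)).$$
This does not depend on the offsets. By a small translation, the inclusion then also holds when the first offset is $0$.

For a word $e$ of $n$ columns, let $e^{\langle i\rangle}$ be $e$ with only its $i$-th column underlined. Put
$$\mathrm{Thin}(e)=e\;e^{\langle1\rangle}\;e\;e^{\langle2\rangle}\cdots e\;e^{\langle n\rangle}\;e .$$
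This marking keeps one widely spread copy of $e$ out of $e^{2n+1}$.

**Definition 1.** The formula $\varphi$ is *universal on* a finite set $C$ of past columns if there is $p\ge1$ such that
$$\underline{x\,e^p}\;\mathrm{Thin}(e)\;\underline{e^p\,y}$$
is sound for all $x,y\in C^*$ and all $p$-th powers $e\in C^+$. It is *universal* if this holds for every $C$. *Existential* formulas are defined in the same way, with the inclusion reversed. We denote the two classes by $\mathsf{Univ}$ and $\mathsf{Exist}$.

If $p$ works, so does every multiple of $p$. Lemmas 1 and 2 are unaffected when residuals are replaced by their complements. Thus our statements on residuals of universal formulas have *duals* for existential ones, with the same proofs.

A formula is *simple* if it is a Boolean combination of letters and formulas $\alpha\,\mathsf U_I\,\beta$ with $\alpha,\beta\in\mathrm{LTL}$. The next two propositions are proved in Appendix B.

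**Proposition 1.** *$\mathsf{Univ}$ and $\mathsf{Exist}$ are positive fragments.*

**Proposition 2.** *Formulas built from simple ones with $\wedge,\vee,\square_I$ are universal. Formulas built from simple ones with $\wedge,\vee,\lozenge_I$ are existential.*

*Example 1.* The formula $\overline\square(a\Rightarrow\lozenge_{[1,2]}b)$ is universal by Proposition 2. It is not existential. Indeed, let every column contain one $a$ in row $-1$, and let $s$ be the offset of a dropped column. For small $\epsilon>0$, the continuation $(b,s-\epsilon)(b,s+1+\epsilon)$ serves every $a$ except the one at time $s-1$. The negation of this formula is existential and not universal.

*Example 2.* The reduction of [8] checks the reads of a channel machine with
$$\psi^{\leftarrow}=\bigvee_m\overline\lozenge\big(m!\wedge\overline\lozenge_{\le1}(m?\wedge\bigcirc\mathit{Check})\wedge\overline\lozenge_{\ge1}(m?\wedge\bigcirc\mathit{Check})\big),$$
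which is existential. Its check of the writes uses the negation of a formula of the same shape, which is universal.

Our main result shows that such a mixture is the only source of undecidability.

**Theorem 1.** *For a positive fragment $\mathcal F$, the finite-word problem $\mathsf{RS}(\mathcal F)$ is decidable if and only if $\mathcal F\subseteq\mathsf{Univ}$ or $\mathcal F\subseteq\mathsf{Exist}$. These two classes are incomparable positive fragments, and membership in each is decidable.*

It follows from Proposition 1 and Example 1, together with Theorems 2 and 3 and Corollary 2 below.

**Types.** Both directions use an algebraic form of Definition 1. Let $\nu$ be a morphism from marked words over a finite alphabet to a finite monoid. For an unmarked word $w=c_1\cdots c_n$, its *type* $\theta(w)$ consists of $\nu(w)$, $\nu(\underline w)$, the set $\{(c_i,\nu(w^{\langle i\rangle})):i\le n\}$, and the function
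$$\Pi_w(s,t)=\prod_{i=1}^n s\,\nu(w^{\langle i\rangle})\,t .$$
We have $\Pi_{ww'}(s,t)=\Pi_w(s,\nu(w')t)\,\Pi_{w'}(s\nu(w),t)$, and the other components compose as well. So $\theta$ is a morphism to a finite monoid. Moreover, $\theta(w)$ determines $\nu(\mathrm{Thin}(w))=\Pi_w(\nu(w),1)\,\nu(w)$.

By Lemmas 1(a) and 2, the unsound marked words over $C$ are the projection of a regular language: insert the columns of a witnessing continuation. Thus soundness is effectively regular. We take $\nu$ to be its syntactic morphism.

**Lemma 3.** *The formula $\varphi$ is universal on $C$ iff $\underline{xe}\,\mathrm{Thin}(e)\,\underline{ey}$ is sound for all $x,y\in C^*$ and all $e\in C^+$ of idempotent type. This is decidable. If the condition fails for $x,e,y$, it fails for $x,e^j,y$ for every $j\ge1$.*

*Proof.* If $\theta(e)$ is idempotent, replacing $e$ by a power in any of its three occurrences preserves the $\nu$-image. This gives the forward implication and the last claim. Conversely, choose $p$ such that all $p$-th powers have idempotent type. The condition can be checked in the two finite monoids. ∎

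## 3 Mixed fragments are undecidable

We show that any non-universal formula and any non-existential formula together can check that a set of offsets is copied exactly. We then use such sets as counters.

**Tests.** Let $C$ be a finite set of past columns, $e=e_1\cdots e_M\in C^+$, and $L\in\mathbb N$. Indices of $e$ are read modulo $M$. Fix an open interval $J$ and $L$ offsets on each side of it, all within $(0,1)$. A *test* is a triple $\tau=(x,\rho,y)\in C^L\times\mathbb Z_M\times C^L$. For a finite $A\subset J$, the history $u_\tau(A)$ has $x$ and $y$ at the fixed offsets, and $e_{i+\rho}$ at the $i$-th point of $A$.

**Proposition 3.** *If $\varphi$ is not universal, then $C,e,L$ can be chosen so that the following holds, for any $J$ and fixed offsets. Let $A\ne B$ be finite subsets of $J$ with $|A|\equiv|B|\pmod M$. If*
$$\mathrm{Res}(u_\tau(A))\subseteq\mathrm{Res}(u_\tau(B))\quad\text{for all tests }\tau,\tag{1}$$
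*then the least and the greatest point of $A\triangle B$ both belong to $B$.*

The proof is in Appendix C. It reads (1) as a rewriting rule on periodic histories, and shows that any other rule could be iterated to justify thinning.

For a non-existential formula, the dual statement says that (1) forces both extreme points into $A$. Now let $\varphi$ be non-universal and $\psi$ non-existential. Pool their tests, and let $\chi_\tau\in\{\varphi,\psi\}$ be the formula of test $\tau$. Let $M$ be a common multiple of the two periods, and let $N$ satisfy Lemma 1 for both formulas. We obtain:

**Corollary 1.** *If $A\neq B$ are subsets of $J$ whose sizes are multiples of $M$, there are a test $\tau$ and a short $z$ with $u_\tau(A)z\models\chi_\tau$ and $u_\tau(B)z\not\models\chi_\tau$.*

We call $z$ a *refutation* of $B$. By Lemma 2, there is a morphism $\mu_\tau$ to a finite monoid that recognises $\chi_\tau$ on the column words of all $u_\tau(B)z$ with $z$ short.

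**From counter machines to plants.** Let $\mathcal S$ be a deterministic two-counter machine started with empty counters. Its halting problem is undecidable [18]. Choose disjoint intervals $J_1,J_2$, one per counter, with the fixed offsets on either side of both. All endpoints and fixed offsets are rationals in $(0,\frac12)$. Let $H$ be such that the tests use only rows $-H,\dots,-1$.

*Sweep* $n$ is the time interval $[\frac n2,\frac{n+1}2)$, and offset $s$ in this sweep means time $\frac n2+s$. A *stage* consists of $2H$ consecutive sweeps and simulates one instruction. The plant enforces the following protocol for each counter $c$.

*Claims.* In each sweep, the environment plays *claims* at a set $B\subset J_c$ of offsets, whose size must be a multiple of $M$. It represents the value $|B|/M$. In the first stage, $B$ must be empty. The current instruction determines an updated set $B'$:

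- If $c$ is untouched, then $B'=B$.
- For a test-and-decrement, $B'$ is $B$ without its first $M$ points, if any.
- For an increment, $B'$ is $B$ together with $M$ further points of $J_c$, played after the claims. The environment chooses them in the first sweep of the stage. The plant uses $M$ clocks to make it repeat them in the other sweeps of the stage.

The next instruction is chosen according to whether $B$ is empty in the last sweep of the stage. A sweep is *faithful* if, for both counters, $B$ equals the last set $B'$ of the previous stage. Sweeps of the first stage are faithful. While all sweeps are faithful, $B$ and $B'$ are constant within each stage and $\mathcal S$ is simulated correctly.

*Records.* For each sweep $n$ after the first stage, each counter $c$ and each test $\tau$, the plant makes the environment write a *record* named $r=(n\bmod 4H,c,\tau)$. The action $\mathit{start}_r$ is played at the beginning of sweep $n+1-2H$. For $1\le j\le H$, letters $(r,a)$ played in sweep $n+1-2j$ spell out row $-j$ of $u_\tau(B)$, each entry at its offset. Here $B$ is the set claimed in that sweep, and it is replaced by $B'$ if sweep $n$ belongs to the next stage. This requires only counting modulo $M$ and actions with zero delay.

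Suppose all sweeps before $n$ are faithful, and let $A$ be the set that should be claimed in sweep $n$. With the origin of time at $T=\frac{n+1}2$, the record is then exactly $u_\tau(A)$.

*Remembering claims.* The plant cannot store all of $B$. It keeps a list of at most $R$ claims of the current sweep, where $R$ is fixed below. Each listed claim has a clock that was reset when it occurred. A new claim is appended to the list. The controller must then immediately choose entries to delete, leaving room for one more. For each test, the plant remembers the columns of $u_\tau(B)$ at the listed claims, and the $\mu_\tau$-image of each maximal block of unlisted claims.

*Challenges.* After the first stage, at a fixed offset near the end of each sweep $n$, the controller must immediately pass or challenge a record $r=(n\bmod4H,c,\tau)$. A challenge stops the simulation. The controller then plays a short continuation $z$ with origin $T$, using controllable copies of the letters $(r,a)$. It must finish with $\mathit{check}_r$ by time $T+N$.

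Call $z$ *admissible* if each of its offsets in $J_c$ is a listed claim, or is not a claim and has its nearest claims on both sides listed, whenever they exist. The plant can compare the offsets of $z$ with each other, with the fixed offsets and with the listed claims. It can therefore check admissibility. For admissible $z$, it can also compute the $\mu_\tau$-image of $u_\tau(B)z$. It enables $\mathit{check}_r$ only if $z$ is admissible and $u_\tau(B)z\not\models\chi_\tau$.

*End of the game.* On the controller's turn, the only environment action is $\mathit{lose}$, enabled strictly after the controller's deadline. The environment may also play $\mathit{lose}$ once the halting instruction is reached. On the environment's turn, the controller has no action, and the environment may always quit to a non-accepting sink. The accepting locations are those entered by $\mathit{lose}$ or some $\mathit{check}_r$, and they lead to the sink.

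**The specification.** Let $\alpha^r$ be the view that keeps both copies of the letters $(r,a)$ at positions satisfying $\neg\lozenge\mathit{start}_r$, and renames them to $a$. Let $\chi_r$ be the formula of the test in $r$, and put
$$\Phi=\bigvee_r\big(\overline\lozenge\mathit{check}_r\wedge\chi_r[\alpha^r]\big).$$
The instructions of $\mathcal S$ are stored in the locations of the plant. Thus neither $\Phi$ nor its alphabet depends on $\mathcal S$.

**Proposition 4.** *For a suitable $R$ depending only on $\varphi$ and $\psi$, the controller has a winning strategy iff $\mathcal S$ does not halt.*

*Proof.* Suppose $\mathcal S$ halts, and let the environment play faithfully. The controller has only boundedly many moves between two environment moves. So the play reaches $\mathit{lose}$ or some $\mathit{check}_r$. In the first case $\Phi$ is false. In the second, the view $\alpha^r$ of the play is $u_\tau(B)z$ up to translation. The plant has verified that this word violates $\chi_\tau$, so $\Phi$ is false again.

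Suppose $\mathcal S$ does not halt. The controller passes after faithful sweeps and challenges the first unfaithful one. There, $B$ differs from the correct set $A$ for some counter, and Corollary 1 provides a refutation. If an *admissible* refutation exists, the controller plays it and then $\mathit{check}_r$. The view of the play is $u_\tau(A)z$, so $\Phi$ holds. No other outcome is accepted by the plant. It remains to manage the list so that an admissible refutation exists.

Fix a test, and consider a claim at offset $s$. A *candidate* is a short continuation $z$ with all offsets at most $s$. Its *profile* consists of its number of events and the $\mu_\tau$-images of the column words of $u_\tau(A)z$ and $u_\tau(B)z$ up to offset $s$. The controller knows these when the claim occurs, and the number of profiles is bounded. Replacing the part of a short continuation with offsets at most $s$ by a candidate of the same profile preserves all later profiles. It also preserves being a refutation.

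The controller keeps one candidate for each attainable profile of each test. By the replacement property, at the next claim it can choose every new candidate as an extension of a kept one. It retains in the list the latest claim, and the claims at or adjacent to the offsets of its candidates. New offsets lie between the last two claims, or before the first claim, so the required claims are still listed. If $P$ is the total number of profiles, $R=2NP+2$ suffices.

At the end of the sweep, take any refutation and replace its part up to the last claim by the kept candidate of the same profile. The result is an admissible refutation. If there was no claim, every refutation is admissible. ∎

Every positive fragment containing $\varphi$ and $\psi$ contains $\Phi$. Hence:

**Theorem 2.** *A positive fragment contained in neither $\mathsf{Univ}$ nor $\mathsf{Exist}$ contains a formula $\Phi$ such that $\mathsf{RS}(\{\Phi\})$ is undecidable.*

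## 4 Unrestricted synthesis for universal and existential properties

Definition 1 concerns only periodic histories. We first show that it yields a well-quasi-order on all histories, and then solve the game. Recall that a quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has an element that is below a later one.

**From thinning to a wqo.** A word over $C^k$ consists of $k$ *layers*, each a word over $C$. A marked word over $C^k$ is *robust* if $\underline x\,w\,\underline y$ is sound for each of its layers $w$ and all $x,y\in C^*$. Write $v\preceq u$ if some robust marking of $u$ keeps exactly $v$. Since inclusions of residuals compose, $\preceq$ is a quasi-order. It is compatible with concatenation, because columns can be dropped in one factor at a time.

**Lemma 4.** *If $\varphi$ is universal on $C$, then $\preceq$ is a wqo on $(C^k)^*$ for every $k$.*

*Proof.* Let $\nu$ be the product of the syntactic morphisms of soundness for the $k$ layers, and let $\theta$ be the associated type morphism. Robustness depends only on the $\nu$-image. Define $X_0=C^k$ and
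$$X_{i+1}=X_i\cup X_iX_i\cup\bigcup_{s\text{ idempotent}}\big(X_i\cap\theta^{-1}(s)\big)^+ .$$
Simon's factorisation forest theorem [24] states that some $X_i$ contains all non-empty words. Finite unions and concatenations of wqo sets are wqo. It therefore suffices to prove that $X^+$ is wqo when $X$ is wqo and all its words have the same idempotent type.

Let $f,g\in X$, $v\in X^+$, and $u=u_1\cdots u_n$ with all $u_l\in X$ and $n\ge2|v|+1$. We claim that $fvg\preceq fug$. For $1\le i\le|v|$ we have $\theta(u_{2i})=\theta(v)$. So some position $j$ of $u_{2i}$ carries the $i$-th letter of $v$ and satisfies $\nu(u_{2i}^{\langle j\rangle})=\nu(v^{\langle i\rangle})$. Underline just these positions. As $\nu(v)$ is idempotent, the resulting marking $u'$ has the same image as $\mathrm{Thin}(v)$.

Take $p$ from Definition 1 and put $e=v^p$. The words $f,g,v,e,e^p$ all have the same type. Hence $\underline f\,u'\,\underline g$ has the same image as $\underline{e^p}\,\mathrm{Thin}(e)\,\underline{e^p}$, which is robust. This proves the claim.

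Now take an infinite sequence in $X^+$, with factorisations. If the number of factors is bounded, the sequence lies in a wqo set. Otherwise, extract a subsequence $f_nv_ng_n$ in which $f_n,g_n\in X$ are increasing and the number of factors of $v_n\in X^+$ tends to infinity. For large $n$, we get $f_1v_1g_1\preceq f_nv_1g_n\preceq f_nv_ng_n$. ∎

A *snapshot* consists of histories $u_1,\dots,u_k$, *pins* $t_1,\dots,t_r\in[0,1)$, and a finite set $A\subset[0,1)$. We say that $\varphi$ has *shrinking residuals* if the following holds for all $k,r,m$. Every infinite sequence of snapshots contains a snapshot and a later, primed one such that, for some $m$-warp $h$ and all $i,j$,
$$h(t_i)=t_i',\qquad h(A)\subseteq A',\qquad\mathrm{Res}(u'_j)\subseteq\mathrm{Res}(h(u_j)).$$
Let $C_0$ be the set of columns that use only rows $-N,\dots,-1$ and have entries of length at most $N$.

**Proposition 5.** *The following are equivalent: (i) $\varphi$ is universal; (ii) $\varphi$ is universal on $C_0$; (iii) $\varphi$ has shrinking residuals.*

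*Proof.* The implication (i)⇒(ii) is trivial.

Assume (ii), and normalise all histories by Lemma 1(b). Write each offset as $l/m+s$, with an integer $0\le l<m$ and $s\in[0,1/m)$. List in increasing order the value $0$ and the values $s$ of all events, pins and points of $A$. For each listed $s$ and each $l$, record the past column of every $u_j$ at $l/m+s$. Record also a column that is non-blank exactly when $l/m+s\in A$. This gives a word over $C_0^{(k+1)m}$. Cut it at $0$ and at the pins, obtaining $c_1w_1\cdots c_nw_n$ with $n\le r+1$.

Pass to a subsequence on which the following are constant: $n$, the letters $c_i$, the pair $(i,l)$ of each pin, and the events of each $u_j$ at time $0$. By Lemma 4, some snapshot and a later one satisfy $w_i\preceq w_i'$ for all $i$. Choose an increasing bijection of $[0,1/m)$ that sends cut points to cut points, and the positions of $w_i$ to the kept positions of $w_i'$. Extend it to an $m$-warp $h$. It matches the pins and maps $A$ into $A'$.

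Before time $0$, the history $h(u_j)$ is obtained from $u_j'$ by $mn$ successive sound markings, one for each $w_i'$ and each $l$. The events at time $0$ agree, and can be regarded as part of the continuation. This proves (iii).

Assume (iii), and suppose that $\varphi$ is not universal. Take the tests of Proposition 3 and sets $A_n\subset J$ of size $nM$. Form snapshots from the histories $u_\tau(A_n)$ for all $\tau$, the fixed offsets as pins, and the set $A_n$. We obtain $n<n'$ and a warp $h$ that fixes the pins, such that $A=A_{n'}$ and $B=h(A_n)\subsetneq A$ satisfy (1). This contradicts Proposition 3. ∎

**Corollary 2.** *Membership in $\mathsf{Univ}$ and in $\mathsf{Exist}$ is decidable. Each class strictly contains the set of formulas equivalent to a deterministic timed automaton.*

*Proof.* Decidability follows from (ii) and Lemma 3, and from their duals.

Suppose a deterministic automaton recognises $\varphi$. To prove (iii), we may replace $m$ by a multiple, so that the constants of the automaton are multiples of $1/m$. Start the automaton at the first event of each history. The residual is determined by its configuration at time $0$. Add the offsets of the last clock resets as pins. Pass to a subsequence with constant locations, constant integer parts of the reset times up to the largest constant, and constant cut data as above. Higman's lemma then gives an $m$-warp that matches the pins and maps $A$ into $A'$. It makes the residuals equal, so (iii) and its dual both hold. Strictness follows from Example 1. ∎

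**The algorithm.** Let the constants of the plant be multiples of $1/m$, and let the integer $K$ bound the constants of the plant and of $\varphi$. A *position* $\pi=(q,\xi,u)$ consists of a location, a clock valuation and a history. After each move, time is shifted so that the present is $0$. A position is *bad* if $q$ is accepting and $u\not\models\varphi$. Let $W_0$ be the set of positions that are not bad. Let $W_{n+1}$ consist of those in $W_0$ where the controller has a choice with all successors in $W_n$.

Write $\pi\sqsubseteq\pi'$ if the locations agree and some $m$-warp $h$ satisfies both of the following:

- $\mathrm{Res}(h(u))\subseteq\mathrm{Res}(u')$;
- for each clock $x$, either $h(-\xi(x))=-\xi'(x)$, or both $\xi(x)$ and $\xi'(x)$ exceed $K$.

In that case, an action is enabled with delay $t$ in $\pi$ iff it is enabled with delay $h(t)$ in $\pi'$. The successors are related through the warp $s\mapsto h(s+t)-h(t)$. Also, $h$ preserves the order of delays, and $\pi$ is bad whenever $\pi'$ is. So every $W_n$ is upward closed.

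At a given position, the delays fall into finitely many intervals that yield equivalent successors. One interval is $(K,\infty)$. The others come from cutting $[0,K]$ at the points congruent modulo $1/m$ to $0$, to a timestamp, or to a reset time. Thus, if a position lies in every $W_n$, one choice works for every $n$. The winning region is therefore $W=\bigcap_nW_n$.

For fixed $n$, membership in $W_n$ is a first-order statement about the position, with quantifiers over delays in $[0,K+1]$. By Lemma 1(b), it suffices to consider normalised histories, and we may cap clock values at $K+1$. After scaling time by $m$, the extension of Lemma 2 represents $W_n$ by a computable regular language. Hence we can decide whether $W_n=W_{n+1}$, and whether $W_n$ contains the initial position.

**Theorem 3.** *$\mathsf{RS}(\mathsf{Univ})$ and $\mathsf{RS}(\mathsf{Exist})$ are decidable.*

*Proof.* Let $\varphi$ be universal. In an infinite sequence of positions, we may assume that the location and the capped integer parts of the reset times are constant. Apply Proposition 5(iii) with the offsets of the resets as pins. It gives $i<j$ with $\pi_j\sqsubseteq\pi_i$.

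Suppose there were $\pi_n\in W_n\setminus W_{n+1}$ for every $n$. For such a pair $i<j$, we have $\pi_j\in W_{i+1}$, and hence $\pi_i\in W_{i+1}$, a contradiction. So $W_n=W_{n+1}=W$ for some $n$. The algorithm finds this $n$ and tests the initial position.

Let $\varphi$ be existential. By the dual of Proposition 5, $\sqsubseteq$ is a wqo. So $W$ is the upward closure of a finite set of positions. By warping, their timestamps and clock values can be taken rational. Call a finite set $Y$ of rational positions a *certificate* if:

- no element of $Y$ is bad;
- the initial position is above an element of $Y$;
- each element of $Y$ has a choice whose successors are all above elements of $Y$.

The controller wins iff a certificate exists, since it can then stay in the upward closure of $Y$. Being a certificate is decidable. Indeed, finitely many rational delays represent all moves. To decide $\sqsubseteq$, there are finitely many ways to interleave the offsets of two positions modulo $1/m$, and Lemmas 1(a) and 2 decide each inclusion of residuals.

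We search in parallel for a certificate and for an $n$ such that $W_n$ excludes the initial position. Exactly one search succeeds. ∎

*Remark 1.* The problem $\mathsf{RS}(\mathsf{Univ})$ is not primitive recursive. Let the environment play the transitions of a channel machine at strictly increasing times. After each read, the controller must immediately pass or end the game with $\mathit{Check}$. The plant accepts after $\mathit{Check}$ and on reaching a target state. The specification $\overline\lozenge\mathit{Check}\wedge\neg\psi^\leftarrow$ is universal. The environment wins iff it can reach the target with every read exactly one time unit after a matching write. Such a matching is injective and order preserving, so it describes a run with message losses. Conversely, any lossy run can be timed in this way, by placing each write before the deadline of the next read. Lossy channel reachability is not primitive recursive [23].

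We have not classified the problem on infinite words, or with a time-divergence requirement on the controller. Another open direction is MTL, where Lemma 1(a) fails and a challenge may need unboundedly many events.

## A Proof of Lemma 1

MITL translates effectively into nondeterministic timed automata [3,7]. Let $\mathcal A$ accept the words satisfying $\varphi$, and let $\mathcal B$ accept the others. Satisfaction is invariant under translation. So we may assume that initial transitions test no clock and reset all clocks.

**(a)** A continuation in $\mathrm{Res}(u)\setminus\mathrm{Res}(v)$ labels an accepting run of $\mathcal A\times\mathcal B$ from a pair of configurations reached on $u$ and $v$. Take a shortest accepting path from this pair in the region graph [2]. Its length is computably bounded, and its delays can be capped just above the largest constant.

**(b)** As in [14], we separate bounded from untimed modalities. For unbounded $I$, with $I'=[0,\infty)\setminus I$,
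$$\varphi_1\mathsf U_I\varphi_2\equiv(\varphi_1\mathsf U\varphi_2)\wedge\square_{I'}\big(\varphi_1\wedge(\varphi_1\mathsf U\varphi_2)\big).$$
So assume that each 'until' is bounded or untimed. The interval $[0,0]$ may appear, which is harmless here. Let $K\ge1$ bound the constants, and let $d$ be the depth of the formula.

Fix $u$. For a subformula $\chi$ of depth $i$, consider its truth values in $uz$ at the events before time $-iK$. As $z$ varies, the number of such patterns has a computable bound independent of $u$. This follows by induction. For a Boolean connective or a bounded 'until', the pattern is determined by those of the arguments. For an untimed 'until', one more bit suffices: its value at the last of these events.

Let $S=-(d+2)K$, and write $u=u_0u_1$, where $u_0$ contains the events up to time $S$. Classify continuations $z$ by the truth values of all subformulas in $u_1z$ at its first event, if any, and at all its events up to time $S+K$. There are boundedly many classes. For *every* $w$ with timestamps at most $S$, whether $wu_1z\models\varphi$ depends only on $w$ and the class of $z$. This is again an induction on subformulas.

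Choose one $z_i$ in each class, and an accepting run of $\mathcal A$ or $\mathcal B$ on $uz_i$. The product of these runs is in some configuration at time $S$. By the region construction, a word $u_0'$ of bounded length and duration reaches the same region at time $S$. After a $1$-warp, which fixes $S$, all clock values agree except those above the largest constant. The runs can then be completed as before. So $u_0'u_1$ and $u$ agree on each $z_i$, and hence on all continuations.

Finally, consider the events at one instant. Their effect on $\mathcal A$ is a relation from pairs (location, region) to pairs (location, set of reset clocks). These relations form a finite monoid, so the events can be replaced by boundedly many with the same effect. ∎

## B Proofs of Propositions 1 and 2

Throughout, $w=\underline{xe^p}\,\mathrm{Thin}(e)\,\underline{e^py}$ and $z$ is a continuation.

**Proposition 1.** In each row, the untimed words of $\mathrm{all}(w)$ and $\mathrm{kept}(w)$ differ only in the positive exponent of that row of $e$. For an LTL formula, choose $p$ so that $p$-th powers are idempotent in its syntactic monoid. The two residuals are then equal. For $\wedge$ and $\vee$, take a common multiple of the two values of $p$.

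Let $\alpha$ be a view and $C'$ a finite set of columns over its source alphabet. Let $\lambda$ be a morphism to a finite monoid such that the truth of each $\alpha_a$ at an event is determined by its letter and the image of the following letters. Choose $p_1$ so that $p_1$-th powers are idempotent for $\lambda$. Let $C$ consist of all columns obtained from those of $C'$ by renaming and erasing letters. Let $p_2$ work for $\varphi$ on $C$, and take $p=2p_1p_2$.

Write $e=f^{2p_2}$, where $f$ is a $p_1$-th power. In both $\mathrm{all}(w)z$ and $\mathrm{kept}(w)z$, consider an event in a copy of $f$ other than the last. By idempotence, the image of the following letters depends only on its place in $f$. So the view turns all these copies into the same word $f'$. It also treats $x$, $y$, $z$ and the last copy of $f$ identically in the two words. The two views are therefore $\mathrm{all}(w')z'$ and $\mathrm{kept}(w')z'$, where
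$$w'=\underline{x'(e')^{p}}\;\mathrm{Thin}(e')\;\underline{(e')^{p-1}y'},\qquad e'=(f')^{2p_2}.$$
Since $p-1\ge p_2$, the hypothesis on $\varphi$ applies to $w'$. ∎

**Proposition 2.** A view can label each event with the truth values of finitely many LTL formulas. By Proposition 1, we may thus assume that the arguments in each $\alpha\,\mathsf U_I\,\beta$ are Boolean combinations of letters. Take $p=2$.

A *burst* is the set of events in one row of $\underline{e^2}\,\mathrm{Thin}(e)\,\underline{e^2}$. Its *flanks* are the parts in the two factors $\underline{e^2}$. A burst lasts less than one time unit and is periodic in both $\mathrm{all}(w)z$ and $\mathrm{kept}(w)z$. Let $i$ be an event common to these two words. Suppose $i'$ witnesses $\alpha\,\mathsf U_I\,\beta$ at $i$ in one word. We find a witness in the other.

- *The two events lie in the same burst.* If $i$ is in the right flank, the same witness works. Otherwise, note that membership in $I$ of a delay below $1$ depends only on whether it is zero. By periodicity, we may take $i'$ at most $|e|$ columns after $i$. These columns carry the same letters in both words.
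- *They do not, and $i'$ is common to both words.* If a dropped event lies between them, so does a whole flank of its burst. Hence $\alpha$ holds throughout that burst, and the same witness works.
- *They do not, and $i'$ is dropped.* Then $i$ precedes the burst of $i'$, so $\alpha$ holds throughout that burst. Take a copy of $i'$ in each flank. The copies are less than one time unit apart, whereas $I$ has length at least $1$. So one of them is a witness, and the previous case applies.

Simple formulas thus have the same values at common events. By induction, a formula built with $\wedge,\vee,\square_I$ that holds at a common event of $\mathrm{all}(w)z$ also holds there in $\mathrm{kept}(w)z$. For $\wedge,\vee,\lozenge_I$, the converse implication holds. The first event is common to both words, which concludes the proof. ∎

## C Proof of Proposition 3

Take $C$ containing the blank column, and $x,e,y$ that violate the condition of Lemma 3. An *overlay* is a word of pairs, each made of a column of $C$ and a future column in rows $0,\dots,N-1$ with entries of length at most $N$. Its non-blank future columns are called *probes*. Let $\mu$ be the syntactic morphism of the overlays that satisfy $\varphi$. Replace $e$ by a power so that $\mu(e)$ is idempotent, and let $M=|e|$. Let $L$ be the size of the monoid. The blank pair is neutral, so every overlay has the same image as one of length exactly $L$.

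**Placements.** For a large $j$, the word $\underline{xe^j}\,\mathrm{Thin}(e^j)\,\underline{e^jy}$ is unsound. Take a short continuation witnessing this. It has at most $N$ probes, so each factor $\underline{e^j}$ contains a copy of $e$ free of probes. Let $\hat x$ be the overlay up to and including such a copy on the left. Let $\hat y$ be the overlay from such a copy on the right onwards.

A *placement* $P$ is a finite set of reals labelled by probes. Put the column $e_i$ at each integer $i$, and overlay these columns with $P$. Truncate to a range of whole copies of $e$ that covers $P$, and attach $\hat x$ and $\hat y$. Let $\mathrm{val}(P)$ be $1$ if the result satisfies $\varphi$, and $0$ otherwise. By idempotence, the truncation does not matter.

A *cell* is an integer or an open interval between consecutive integers. The *phase* of a real is its cell modulo $M$. Two placements are *similar* if:

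- they have the same sequence of labels and phases; and
- consecutive probes are either equally many cells apart in both, or more than $3M$ apart in both.

Similar placements have the same value, again by idempotence.

Let $n=jM$. Choose a coordinate in which the kept periodic columns of our unsound word are the integers, with the thinned part at $1,\dots,n$. Let $Q$ be the placement of the probes between $\hat x$ and $\hat y$. Choose a second coordinate in which *all* periodic columns are the integers. We can take the change of coordinates $\delta$ to be the identity on $(-\infty,0]$ and a translation on $[n+1,\infty)$. It satisfies
$$\delta(i)\equiv i\pmod M\quad(i\in\mathbb Z),\qquad\delta(i+1)-\delta(i)>n\quad(0\le i\le n).$$
By the choice of the continuation,
$$\mathrm{val}(Q)=0,\qquad\mathrm{val}(\delta Q)=1.\tag{2}$$
Since $j$ is large compared with $N$, some interval $[c,c+3M]\subseteq[1,n]$ with $c\in\mathbb Z$ avoids $Q$. For the same reason, each $(\delta(i),\delta(i+1))$ with $0\le i\le n$ contains a closed interval of length $3M$ that avoids $\delta Q$.

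**The rewriting rule.** Let $A\ne B$ satisfy (1), with $|A|\equiv|B|\pmod M$. Extend both sets by the same discrete unbounded sequences on either side of $J$. Choose increasing bijections $h_A,h_B$ of $\mathbb R$ that map $\mathbb Z$ onto the two extended sets. We can arrange that:

- $h_A=h_B$ on $(-\infty,0]$;
- $\min(A\triangle B)=\min(h_A(1),h_B(1))$;
- $\gamma=h_A^{-1}h_B$ is the translation by $|A|-|B|$ on some interval $[W,\infty)$.

For $k\in\mathbb Z$, put $\gamma_k(t)=\gamma(t-k)+k$. Let $\Gamma$ be the monoid generated by the $\gamma_k$, the translations by multiples of $M$, and the increasing bijections that fix every integer. We claim that
$$\mathrm{val}(gP)\le\mathrm{val}(P)\quad\text{for all }g\in\Gamma\text{ and all }P.\tag{3}$$

Only the generators $\gamma_k$ need an argument. Put the probes of $P$ at $h_B(P-k)$. Placing $e_{i+k}$ at $h_B(i)$ for each $i$ gives the overlay of $P$. Placing it at $h_A(i)$ gives the overlay of $\gamma_kP$. As $|A|\equiv|B|\pmod M$, the two overlays coincide outside $J$. Replace their left and right parts, including $\hat x$ and $\hat y$, by overlays of length $L$ with the same $\mu$-images. Put these at the fixed offsets. We obtain $u_\tau(B)z$ and $u_\tau(A)z$ for one test $\tau$ and one continuation $z$. So (1) gives (3).

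Suppose now that an extreme point of $A\triangle B$ lies in $A$. The rest of the proof uses only similarity, (2), (3), and the stated properties of $Q$, $\gamma$ and $\delta$. Up to translations, these are symmetric under reflection of the line. We may therefore assume that $\min(A\triangle B)\in A$. Then $\gamma(1)>1$, and $\gamma(\omega)=1$ for some $\omega\in(0,1)$.

**Spreading claim.** *Let $t_0<\dots<t_l$ and $D>0$. There is $g\in\Gamma$, equal to the identity on $(-\infty,t_0]$ and to a translation by a multiple of $M$ near $+\infty$, such that $g(t_i)-g(t_{i-1})\ge D$ for all $i\ge1$ and each integer $t_i$ keeps its phase. If $B\not\subseteq A$, the phases of $g(t_1),\dots,g(t_l)$ can instead be prescribed freely.*

Say that a phase *leads to* another if an element of $\Gamma$ sends a point of the first to the second. The image of $(k,k+1)$ under $\gamma_k$ meets both $\{k+1\}$ and $(k+1,k+2)$. So every open phase leads to every phase. If an integer phase $i$ leads to $i+d$, then by conjugation $i+d$ leads to $i+2d$, and eventually back to $i$. Thus every phase reached from an integer phase leads back to it. If $B\not\subseteq A$, then $\gamma$ sends an integer to a non-integer, and all phases lead to each other.

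Treat $t_1,\dots,t_l$ in turn. Let $s<t$ be the current images of $t_{i-1}$ and $t_i$, with $t\in(k,k+1]$. First move points within $(k,k+1)$ so that $s<k+\omega<t$. Then apply $\gamma_k$, which sends $t$ beyond $k+1$ and keeps $s$ in its cell. Another bijection supported in $(k,k+1)$ restores all points up to $s$. The composite fixes $(-\infty,s]$ and increases $\lceil t\rceil$. By repeating it, we make $t-s$ as large as we like.

Now follow a shortest path from the phase of $t$ to the desired phase. It has at most $2M$ steps. Each step moves $t$ within its cell and applies some $\gamma_k$ with $t-W<k<t$, since no other generator changes the phase of $t$. Each step displaces $t$ by a bounded amount. If $t-s$ was large enough, these steps fix $(-\infty,s]$ and leave $t-s\ge D$. Every map used is a translation by a multiple of $M$ near $+\infty$. This proves the claim.

**First case: $\max(A\triangle B)\in B$.** Here neither set contains the other. Given $P$, let $P^*$ have the same sequence of labels, with all probes in phase $(0,1)$ and more than $3M$ apart. The claim and (3) give $\mathrm{val}(P^*)\le\mathrm{val}(P)$.

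The reflected claim applies with $A$ and $B$ exchanged. It spreads $P$ by an inverse of an element of $\Gamma$, and so gives $\mathrm{val}(P)\le\mathrm{val}(P^*)$. Hence the value of a placement depends only on its sequence of labels. This contradicts (2).

**Second case: $\max(A\triangle B)\in A$.** Split $Q$ into the part $Q_1$ left of $c$ and the part $Q_2$ right of $c+3M$. Apply the claim to $0<1<\dots<c$, with $D$ exceeding every $\delta(i+1)-\delta(i)$. Call the resulting map $g_1$. For $0\le i<c$, the interval $(g_1(i),g_1(i+1))$ starts in the same phase as $(\delta(i),\delta(i+1))$, and is longer by a multiple of $M$.

By first moving the probes of $Q_1$ within their cells, we can send them to any positions in these intervals, in the same order. Give them the arrangement of $\delta Q_1$, with the extra length inserted in the probe-free subintervals of length $3M$. Then $g_1Q_1$ is similar to $\delta Q_1$. In the same way, the reflected claim gives $g_2\in\Gamma$ with $g_2Q_2$ similar to $\delta Q_2$. Near both ends of the line, $g_1$ and $g_2$ are translations by multiples of $M$.

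Translate $Q_2$ to the right by a large multiple of $M$. The resulting placement $Q'$ is similar to $Q$. Apply $g_1$ to $Q'$, and then the conjugate of $g_2$ that acts on the translated copy of $Q_2$. If the translation was large enough, each map acts on the other part as a translation by a multiple of $M$, and the two parts stay far apart. The result is similar to $\delta Q$. By (3),
$$\mathrm{val}(\delta Q)\le\mathrm{val}(Q')=\mathrm{val}(Q),$$
which again contradicts (2). ∎
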